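\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\vl}{\boldsymbol{\gamma}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\vL}{\mathbf{L}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\bPr}{\mathsf{Pr}}

\begin{document}

\title{A short proof of the LP excess lemma over symmetric channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The LP excess lemma of Bazzi and Abou-Faycal (IEEE Comm.\ Lett.,
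  2015) concerns Linear Programming (LP) decoding on a discrete,
  binary-input, memoryless, symmetric channel with bounded
  Log-Likelihood Ratios (LLRs). If the decoder succeeds with high
  probability on all small distortions of the channel, then it does so
  on the channel itself even after a positive constant is subtracted
  from every LLR. We replace the averaging argument in its proof by a
  shuffle and a union bound. The new proof never uses the bound on the
  LLRs, so it also confirms their conjecture that this assumption can
  be dropped. For channels with bounded LLRs, we add a short proof of
  their application to redundant checks in asymptotically strong,
  rigid Tanner graphs of bounded check degree.
\end{abstract}

\section{Introduction}

The Linear Programming (LP) decoder of Feldman, Wainwright and
Karger~\cite{Fel03,FWK05} minimizes a linear cost, given by the
received Log-Likelihood Ratios (LLRs), over a polytope containing the
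code. To compare one LP decoder with another, it helps to know that
decoding succeeds with a margin: when the all-zeros codeword is sent,
it should remain the unique optimum after all the LLRs are lowered by
a constant. This margin is called {\em LP excess}.

Bazzi, Ghazi and Urbanke~\cite{BGU14} showed that success on a Binary
Symmetric Channel (BSC) yields LP excess on a less noisy BSC. They
applied this to spatially coupled codes, and Bazzi and
Audah~\cite{BA15} applied it to redundant parity checks. Bazzi and
Abou-Faycal~\cite{BAF15} carried the lemma and the second application
over to discrete symmetric channels with bounded LLRs, and conjectured
that the lemma survives without the bound. The proofs
in~\cite{BGU14,BAF15}, which are the only ones we know, add noise to
the received word and average over the outcomes that are decoded
correctly. They must then estimate the contribution of the discarded
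outcomes, which is where bounded LLRs are needed, and apply Markov's
inequality to a conditional failure probability.

In this note we show that these steps can be avoided. We keep the
distorted channel of~\cite{BAF15}, and couple a constant number of its
outputs so that their sum {\em always} exhibits the required margin. A
union bound then proves both the lemma and the conjecture.
Sections~\ref{sc:ch} and~\ref{sc:lp} contain the definitions, and
Section~\ref{sc:main} contains the proof, which relies on no outside
result. In Section~\ref{sc:app} we derive the application to redundant
checks without dual witnesses or hyperflows.

\subsection{Channel model}\label{sc:ch}

All channels are memoryless with input alphabet $\{0,1\}$. In the
notation of~\cite{BAF15}, a {\em discrete symmetric channel}
$ch=(\Sigma,p,*)$ consists of a finite or countable output alphabet
$\Sigma$, a probability distribution $p$ on $\Sigma$ and an involution
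$a\mapsto a^*$ of $\Sigma$. The output $a$ has probability $p(a)$ on
input $0$ and $p(a^*)$ on input $1$. Its LLR is
\[
L(a)=\ln\frac{p(a)}{p(a^*)}=-L(a^*).
\]
As in~\cite{BAF15}, we take $L$ to be real-valued, that is, $p(a)>0$
for all $a$. Infinite LLRs and continuous outputs are treated in
Remark~\ref{rm:ext}. The channel is {\em MSB} (Memoryless, Symmetric,
LLR-Bounded) if moreover $\sup_a|L(a)|<\infty$.

\begin{definition}[Channel distortion~\cite{BAF15}]
  For $\alpha>0$, an {\em $\alpha$-distortion} of $(\Sigma,p,*)$ is a
  channel $(\Sigma,p',*)$ with
  $\|p-p'\|_1=\sum_a|p(a)-p'(a)|\le\alpha$.
\end{definition}

\noindent{\bf Notations.} Vectors of length $n$ are in bold, and
inequalities between them are coordinate-wise. We write $\vzero$ and
$\vone$ for the all-zeros and all-ones vectors, $p^n$ for the product
distribution on $\Sigma^n$, and $\vL(\vy)=(L(y_i))_{i=1}^n$.

\subsection{LP decoding}\label{sc:lp}

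An {\em LP-relaxation} of a linear code $Q\subset\F_2^n$ is a convex
polytope $P$ with $Q\subset P\subset[0,1]^n$ that is preserved by the
map $\vx\mapsto(|x_i-c_i|)_i$ for every codeword $\mathbf{c}$. Given
$\vl\in\R^n$, the LP decoder minimizes $\langle\vx,\vl\rangle$ over
$\vx\in P$. Following the usual conventions~\cite{Fel03,FWK05}, the
transmitted codeword is $\vzero$ and ties count as failures. So the
decoder {\em succeeds} on $\vl$ exactly when $\vl$ lies in
\begin{equation}\label{eq:cone}
  C(P)=\{\vl : \langle\vx,\vl\rangle>0
  \mbox{ for all } \vx\in P\setminus\{\vzero\}\}.
\end{equation}
This set is closed under addition and under positive scaling. Since
the points of $P$ are nonnegative, it is also closed under increasing
coordinates. The decoder {\em succeeds with LP excess $\xi$} on $\vl$
if $\vl-\xi\vone\in C(P)$.

Let $\cP=\{P_n\}_n$ be LP-relaxations of an infinite family of binary
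linear codes, indexed by block length. The $\cP$-LP decoder
{\em succeeds on $ch$ with LP excess $\xi$ with high probability} if
\[
\bPr_{\vY\sim p^n}\bigl[\vL(\vY)-\xi\vone\notin C(P_n)\bigr]
\longrightarrow 0 \qquad (n\to\infty).
\]
When no excess is mentioned, $\xi=0$ is meant. On a distortion of
$ch$, the decoder uses the LLR map of that distortion.

\section{LP excess lemma}\label{sc:main}

For MSB channels, the following is the main result of~\cite{BAF15}
(Lemma~2.2 there). The unbounded case is the conjecture in Remark~2.3
of that paper.

\begin{lemma}[LP Excess Lemma]\label{lm:main}
  Let $ch$ be a discrete symmetric channel, with bounded or unbounded
  LLRs, and let $\cP$ be a family of LP-relaxations of binary linear
  codes. Suppose that, for some $\alpha>0$, the $\cP$-LP decoder
  succeeds with high probability on every $\alpha$-distortion of $ch$.
  Then, for some $\xi>0$, it succeeds on $ch$ with LP excess $\xi$
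  with high probability.
\end{lemma}

The idea is easiest to see on the BSC with crossover probability
$\beta<1/2$. Scale the received LLR vector $\vl$ to have entries
$\pm1$, and fix a large integer $m$. Make $m+1$ copies of $\vl$ and,
independently in each coordinate, overwrite one uniformly chosen copy
with $-1$. Each copy on its own is now an output of the BSC with
crossover probability $\beta+\frac{1-\beta}{m+1}$, so with high
probability all the copies are decoded correctly. Then so is their
sum, which is exactly $m\vl-\vone$. This is LP excess $1/m$.

For a general channel, we need a distortion that adds noise only on
symbols of negative LLR and merely rescales the LLR map. The one built
below is due to Bazzi and Abou-Faycal~\cite{BAF15}; what is new is the
coupling. Taking a union bound over dependent samples, each with the
right distribution, is a familiar device. It underlies the
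self-correctors of Blum, Luby and Rubinfeld~\cite{BLR93}, and
Song~\cite{Son26} uses it for sums of Gaussian vectors.

\begin{proof}[Proof of Lemma~\ref{lm:main}]
  Write $C_n=C(P_n)$ and $\Sigma_-=\{a : L(a)<0\}$. If $\Sigma_-$ is
  empty, then $L\equiv0$, and success on $ch$ itself forces
  $P_n=\{\vzero\}$ for large $n$, so any $\xi$ works. Assume that
  $\Sigma_-$ is nonempty.

  \medskip\noindent{\em The distortion.} For $t\in[0,1]$, let
  $p_t(a)=p(a)e^{-tL(a)}$ on $\Sigma_-$ and $p_t(a)=p(a)$ elsewhere.
  The total mass of $p_t$ is $1$ at $t=0$ and exceeds $1$ at $t=1$. It
  is continuous in $t$, since $p_t(a)\le p(a)+p(a^*)$. So we can fix
  an integer $m\ge4/\alpha$ and a $t\in(0,1)$ for which this mass is
  $1+2/m$.

  The measure $q=m(p_t-p)$ is supported on $\Sigma_-$ and has mass
  $2$. Pick $\ell>0$ with $q(\{L\le-\ell\})\ge1$. Let $q_1$ be the
  restriction of $q$ to $\{L\le-\ell\}$ scaled down to mass $1$, and
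  let $q_2=q-q_1$. Both are probability distributions on $\Sigma_-$.
  Define
  \[
  p'=\frac{m\,p_t}{m+2}=\frac{m\,p+q_1+q_2}{m+2}.
  \]
  By the first expression, the LLR map of $(\Sigma,p',*)$ is $(1-t)L$.
  By the second, $\|p-p'\|_1\le\frac{4}{m+2}\le\alpha$. As $C_n$ is
  invariant under positive scaling, the hypothesis gives
  \[
  \varepsilon_n:=\bPr_{\vW\sim p'^n}[\vL(\vW)\notin C_n]
  \longrightarrow0 .
  \]

  \noindent{\em The shuffle.} Let $\vY\sim p^n$. Independently for
  each coordinate $i$, form a deck of $m+2$ symbols: $m$ copies of
  $Y_i$, one sample from $q_1$ and one from $q_2$. Shuffle the deck
  uniformly and call its $j$th symbol $W^{(j)}_i$. Each word
  $\vW^{(j)}$ has distribution $p'^n$. Shuffling does not change the
  sum of the LLRs in a deck, so
  \[
  \sum_{j=1}^{m+2}\vL\bigl(\vW^{(j)}\bigr)
  \;\le\; m\,\vL(\vY)-\ell\vone .
  \]
  If every term on the left is in $C_n$, then so is their sum, and
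  hence so is the right side. With $\xi=\ell/m$, the union bound gives
  \[
  \bPr\bigl[\vL(\vY)-\xi\vone\notin C_n\bigr]
  \le(m+2)\,\varepsilon_n\longrightarrow0. \qedhere
  \]
\end{proof}

\begin{remark}\label{rm:ext}\leavevmode
\begin{itemize}
\item[I)] The proof covers continuous outputs as well. Take $p$ to be
  a density with respect to a $*$-invariant measure, read sums over
  $\Sigma$ as integrals, and ignore null sets.
\item[II)] Infinite LLRs can also be allowed. Received vectors then
  lie in $(-\infty,\infty]^n$, and we read~\eqref{eq:cone} with
  $0\cdot\infty=0$, which preserves the three closure properties. Put
  $\Sigma_-=\{a:-\infty<L(a)<0\}$. If $p(\Sigma_-)>0$, the proof is
  unchanged. Otherwise every received LLR is $0$ or $\infty$. Success
  then means that $\langle\vx,\vl\rangle=\infty$ for all nonzero
  $\vx\in P_n$, so it implies success with any excess.
\end{itemize}
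\end{remark}

\section{Application to redundant parity checks}\label{sc:app}

In~\cite{BAF15}, the LP excess lemma is combined with the primitive
hyperflows of~\cite{BA15} to show that, for suitable Tanner graphs,
redundant checks bring no asymptotic gain. This deduction can also be
shortened, by working with pseudocodewords.

Let $G$ be a Tanner graph on the variables $1,\dots,n$. We identify
checks and dual codewords with their supports. The LP decoder of $G$
uses the polytope $P(G)$, the intersection over all checks $h$ of the
convex hull of the binary words satisfying $h$. The conic hull of
$P(G)$ has the standard description (\cite{FWK05,KV03};
see~\cite[Section~II]{VK06})
\[
K(G)=\Bigl\{\vx\ge\vzero \;:\; x_i\le\sum_{j\in h\setminus\{i\}}x_j
\mbox{ for every check $h$ of $G$ and every } i\in h\Bigr\}.
\]
So the decoder succeeds on $\vl$ if and only if
$\langle\vx,\vl\rangle>0$ for all nonzero $\vx\in K(G)$. Let
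$\overline{G}$ be the graph whose checks are all the nonzero dual
codewords, and let $\overline{G}^k$ keep only those of weight at most
$k$.

The next two notions are from~\cite{BA15}. A family $\cG=\{G_n\}_n$,
where $G_n$ has $n$ variables, is {\em asymptotically strong} if for
every $\beta>0$ there is a $\theta>0$ such that, for all $n$ and all
sets $S$ of at most $\theta n$ variables, the decoder of $G_n$
succeeds on the vector equal to $-1$ on $S$ and to $\beta$ elsewhere.
It is {\em rigid} if, for every $k$ and all large $n$, any set of
checks of $G_n$ whose sum has weight at most $k$ forms a forest with
its adjacent variables.

\begin{theorem}[{\cite[Theorem~3.1]{BAF15}}]\label{th:app}
  Let $\cG=\{G_n\}_n$ be an asymptotically strong, rigid family of
  Tanner graphs of bounded check degree, and let $ch$ be a discrete
  MSB channel. Suppose that, for some $\alpha>0$, the LP decoder of
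  $\{\overline{G}_n\}_n$ succeeds with high probability on every
  $\alpha$-distortion of $ch$. Then the LP decoder of $\cG$ succeeds
  on $ch$ with high probability.
\end{theorem}

The step from excess to checks of bounded degree is deterministic.

\begin{lemma}\label{lm:clip}
  Let $\cG$ be asymptotically strong with check degrees at most $d$,
  and let $M,\xi>0$. There is a $k\ge d$ such that, for all $n$ and
  all $\vl\in[-M,M]^n$, if the decoder of $\overline{G}_n$ succeeds on
  $\vl-\xi\vone$, then the decoder of $\overline{G}_n^k$ succeeds on
  $\vl$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:app}]
  By Lemmas~\ref{lm:main} and~\ref{lm:clip}, there is a constant $k$
  such that the decoder of $\overline{G}_n^k$ succeeds on $ch$ with
  high probability. It remains to see that
  $K(G_n)\subset K(\overline{G}_n^k)$ for large $n$. This is the known
  fact that acyclic sums of checks add no constraints
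  (see~\cite[Section~1.3]{BA15}); we include the argument.

  Let $\vx\in K(G_n)$, let $h$ be a dual codeword of weight at most
  $k$, and let $i\in h$. By rigidity, $h$ is the sum of the checks of
  a forest, and so consists of the variables of odd degree in that
  forest. Root the tree containing $i$ at $i$. The root has a child
  check, and so does every variable of the tree outside $h$. For each
  such variable $v$, the value $x_v$ is at most the sum of $\vx$ over
  the children of that check. Applying this repeatedly from the root
  down bounds $x_i$ by a sum over distinct variables of
  $h\setminus\{i\}$, as required.
\end{proof}

To prove Lemma~\ref{lm:clip}, we clip the entries of a pseudocodeword
from above and below. This builds on two earlier observations: a
nearly constant vector satisfies all checks of high
degree~\cite[proof of Lemma~5]{VK06}, and asymptotic strength prevents
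a pseudocodeword from concentrating on few
coordinates~\cite[Theorem~8.1]{BA15}.

\begin{proof}[Proof of Lemma~\ref{lm:clip}]
  Let $\beta=\frac{\xi}{2(M+\xi)}$, let $\theta$ be given by
  asymptotic strength, and fix an integer
  $k\ge\max\{d,1/(\beta\theta)\}$. Take
  $\vx\in K(\overline{G}_n^k)\subset K(G_n)$ with $\sum_ix_i=1$. We
  must show that $\langle\vx,\vl\rangle>0$.

  Put $\tau=1/(\theta n)$ and
  $\varphi(u)=\max\{\tau/k,\min\{u,\tau\}\}$. The function $\varphi$
  is nondecreasing and subadditive on $[0,\infty)$, being a maximum of
  two such functions. Let $Z$ be the set of $i$ for which $\{i\}$ is a
  dual codeword; note that $\vx$ vanishes on $Z$. Define $x'_i=0$ for
  $i\in Z$ and $x'_i=\varphi(x_i)$ otherwise.

  First, $\vx'\in K(\overline{G}_n)$. Indeed, removing the elements of
  $Z$ from a dual codeword leaves a dual codeword, so it is enough to
  consider checks $h$ disjoint from $Z$. These have $|h|\ge2$. Let
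  $i\in h$. If $|h|>k$, then
  $x'_i\le\tau\le\sum_{j\in h\setminus\{i\}}x'_j$, since each term is
  at least $\tau/k$. If $|h|\le k$, then
  \[
  x'_i=\varphi(x_i)
  \le\varphi\Bigl(\sum_{j\in h\setminus\{i\}}x_j\Bigr)
  \le\sum_{j\in h\setminus\{i\}}x'_j .
  \]

  Second, $\vx'$ is close to $\vx$. The set $S=\{i:x_i>\tau\}$ has at
  most $\theta n$ elements, so asymptotic strength gives
  $\sum_{i\in S}x_i<\beta\sum_{i\notin S}x_i\le\beta$. Hence
  \[
  \|\vx-\vx'\|_1\le\sum_{i\in S}x_i+\frac{n\tau}{k}\le2\beta<1 .
  \]
  In particular $\vx'\ne\vzero$, so
  $\langle\vx',\vl-\xi\vone\rangle>0$ by assumption. Therefore
  \[
  \langle\vx,\vl\rangle
  =\xi+\langle\vx',\vl-\xi\vone\rangle
      +\langle\vx-\vx',\vl-\xi\vone\rangle
  >\xi-2\beta(M+\xi)=0. \qedhere
  \]
\end{proof}

The last inequality uses the bound $M$. Thus, unlike
Lemma~\ref{lm:main}, Theorem~\ref{th:app} is obtained only for bounded
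LLRs, as in~\cite{BAF15}.

\end{document}
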